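# A Least-Variance Proof that the Variance Norm is the Cameron-Martin Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Mahalanobis distance has two natural extensions to a probability measure with finite second moment on a separable Banach space: the variance norm and the Cameron-Martin norm. Zozoulenko, Cass and Gonon base their theory of infinite-dimensional novelty detection on the theorem that the two agree. We prove this theorem, in full generality, by minimizing the variance among the functionals that equal one at a given point. The minimizer decides whether the point lies in the Cameron-Martin space, gives its preimage under the extended covariance operator, and yields both norms. The argument needs no extension by continuity, no Riesz representation, and no separate treatment of degenerate covariances. It also gives invariance under injective linear maps and the spectral formula in Hilbert spaces. We add a short proof that the regularized sample estimator is consistent, with rate $N^{-1/2}$ in place of $N^{-1/4}$.

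## 1 Introduction

Let $X$ be a random vector in $\mathbb R^d$ with mean $\mathfrak m$ and invertible covariance matrix $\Sigma$. For $h\neq0$, the distance of Mahalanobis (1936) from $\mathfrak m+h$ to the mean can be written as

$$
\|\Sigma^{-1/2}h\|
=\sup_{a^T\Sigma a\le1}a^Th
=\Big(\inf_{a^Th=1}a^T\Sigma a\Big)^{-1/2}. \tag{1}
$$

On a Banach space, the first expression becomes the Cameron-Martin norm, which is defined on a subspace $H_\mu$ determined by the law $\mu$ of $X$. The second becomes the variance norm, which is defined everywhere but may be infinite. The main theorem of Zozoulenko, Cass and Gonon (2024, Section 2.2) states that the variance norm is finite exactly on $H_\mu$, and that the two norms agree there. In this note we prove it by way of the third expression.

### 1.1 Previous Proofs

For Gaussian measures the result is classical (Bogachev, 1998, Lemma 2.4.1). The textbook argument uses only second moments, and it is the simplest earlier proof we know. Zozoulenko et al. follow the same route. Given a point $h$ of finite variance norm, one

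1. checks that $f(h)=0$ whenever $f$ has variance zero, so that $f\mapsto f(h)$ is defined on $L^2$-equivalence classes;
2. extends this map by continuity to the $L^2$-closure of the dual space;
3. applies the Riesz representation theorem to the extension, to obtain a preimage of $h$.

A fourth step computes the variance norm on $H_\mu$, using the Cauchy-Schwarz inequality and density in the unit ball.

Van der Vaart and van Zanten (2008, proof of Lemma 3.3) obtain a related description of $H_\mu$ in the Gaussian case by orthonormalizing a sequence of functionals. In operator theory, the corresponding statement is the description of the range of an adjoint (Sebestyén, 1983).

### 1.2 Overview of the Argument and Contributions

We fix any $h\ne0$, without assuming that its variance norm is finite, and let $g$ be the point of least norm in the $L^2$-closure of $\{f:f(h)=1\}$. With $\mathcal C$ denoting the extended covariance operator, one line each gives

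$$
\|h\|_{\mu\text{-cov}}=\frac1{\|g\|_2},
\qquad\qquad
\mathcal Cg=\|g\|_2^2\,h .
$$

The theorem is read off from these two identities.

The simplification comes from the order of operations. The Riesz theorem is itself proved by an orthogonal projection, and steps 1 and 2 serve only to prepare for it. We make the projection first, at a stage where it requires no preparation. Steps 1 and 2 then disappear, step 3 reduces to the projection alone, and step 4 is not needed because $g$ gives both norms. The textbook proof is already short, so the saving is in constructions and prerequisites more than in pages.

The ingredients come from linear estimation. The second identity is the normal equation for a best linear unbiased estimator, which goes back to Grenander (1950). Dette, Pepelyshev and Zhigljavsky (2016, Theorem 2.2) state it for estimators given by signed measures. Parzen (1961) computed such estimators by projection, starting from the reproducing kernel Hilbert space of the noise. The last equality in (1) is also the extremal principle behind Christoffel functions (see Lasserre and Pauwels, 2019). Our contribution is to use the minimization, including the case $g=0$, to prove the characterization of $H_\mu$ itself.

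### 1.3 Organization of the Paper

Section 2 gives the definitions and the complete proof of the main theorem, followed by linear invariance. Section 3 treats the spectral formula and the regularized sample estimator in Hilbert spaces. No result of Zozoulenko et al. is assumed.

## 2 Variance Norms on Banach Spaces

In this section $V$ is a real separable Banach space with dual $V^*$. We write $\mathcal M_V$ for the set of Borel probability measures $\mu$ on $V$ with $\int\|x\|^2d\mu<\infty$. Besides the Bochner integral, the main theorem uses two standard facts: $L^2$ is complete, and $V^*$ separates the points of $V$ (Hahn-Banach).

### 2.1 Covariance Operators and the Two Norms

Let $\mu\in\mathcal M_V$ have mean $\mathfrak m$, and let $\mu_{\mathfrak m}$ be its image under $x\mapsto x-\mathfrak m$. We denote the inner product and norm of $L^2(\mu_{\mathfrak m})$ by $\langle\cdot,\cdot\rangle_2$ and $\|\cdot\|_2$. Each $f\in V^*$ determines an element of $L^2(\mu_{\mathfrak m})$, which we also call $f$, and $\|f\|_2^2$ is the variance of $f$ under $\mu$. Different functionals may determine the same element.

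**Definition 1.** The *variance norm* of $h\in V$ is

$$
\|h\|_{\mu\text{-cov}}:=\sup\{f(h): f\in V^*,\ \|f\|_2\le1\}\in[0,\infty].
$$

**Definition 2.** Let $\mathcal R_\mu$ be the closure of $V^*$ in $L^2(\mu_{\mathfrak m})$. The *extended covariance operator* $\mathcal C:\mathcal R_\mu\to V$ and the *Cameron-Martin space* are

$$
\mathcal Ck:=\int_V x\,k(x)\,d\mu_{\mathfrak m}(x),
\qquad
H_\mu:=\mathcal C(\mathcal R_\mu).
$$

The Bochner integral exists by the Cauchy-Schwarz inequality. Since it commutes with bounded functionals,

$$
f(\mathcal Ck)=\langle f,k\rangle_2
\qquad\text{for all } f\in V^*,\ k\in\mathcal R_\mu. \tag{2}
$$

If $\mathcal Ck=0$, then $k$ is orthogonal to $V^*$ and hence to itself. Thus $\mathcal C$ is injective, and the *Cameron-Martin norm* $\|\mathcal Ck\|_{H_\mu}:=\|k\|_2$ makes $H_\mu$ a Hilbert space.

### 2.2 The Cameron-Martin Space via Least Variance

Our tool is the perpendicular from the origin to an affine subspace. We recall the usual proof, so that the whole argument is on the page.

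**Lemma 3.** *Let $A$ be a non-empty affine subspace of a real Hilbert space. There is a point $g$ in the closure of $A$ such that $\|g\|=\inf_{f\in A}\|f\|$ and $\langle f,g\rangle=\|g\|^2$ for all $f\in A$.*

*Proof.* Call the infimum $d$, and take $f_n\in A$ with $\|f_n\|\to d$. Midpoints lie in $A$, so $\|f_n-f_m\|^2\le2\|f_n\|^2+2\|f_m\|^2-4d^2\to0$. Let $g=\lim f_n$. For $f\in A$, the line $g+t(f-g)$ lies in the closure of $A$, so its norm is least at $t=0$. Hence $\langle f-g,g\rangle=0$. ∎

We can now prove the main theorem. The measure may be non-Gaussian and its covariance may be degenerate.

**Theorem 4** (Zozoulenko, Cass and Gonon, 2024)**.** *For every $\mu\in\mathcal M_V$,*

$$
H_\mu=\{h\in V:\|h\|_{\mu\text{-cov}}<\infty\},
$$

*and $\|h\|_{H_\mu}=\|h\|_{\mu\text{-cov}}$ for all $h\in H_\mu$.*

*Proof.* Both norms vanish at $0$, so let $h\ne0$. The set $A=\{f\in V^*:f(h)=1\}$ is a non-empty affine hyperplane that misses the origin, so it spans $V^*$. Lemma 3, applied to its image in $\mathcal R_\mu$, gives a point $g\in\mathcal R_\mu$.

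The functionals that are positive at $h$ are the multiples $tf$ with $t>0$ and $f\in A$. Therefore, with $1/0=\infty$,

$$
\|h\|_{\mu\text{-cov}}=\sup_{f\in A}\frac1{\|f\|_2}=\frac1{\|g\|_2}. \tag{3}
$$

For $f\in A$ we have $f(\mathcal Cg)=\langle f,g\rangle_2=\|g\|_2^2=f(\|g\|_2^2\,h)$. Since $A$ spans $V^*$, which separates points,

$$
\mathcal Cg=\|g\|_2^2\,h. \tag{4}
$$

If $\|h\|_{\mu\text{-cov}}<\infty$, then $g\ne0$ by (3). By (4), $h=\mathcal C(g/\|g\|_2^2)$ lies in $H_\mu$, and $\|h\|_{H_\mu}=1/\|g\|_2=\|h\|_{\mu\text{-cov}}$.

If $h=\mathcal Ck$, then $\langle f,k\rangle_2=1$ on $A$ by (2), and so $\langle g,k\rangle_2=1$. Thus $g\neq0$, and $\|h\|_{\mu\text{-cov}}<\infty$ by (3). ∎

**Remark 5.** Suppose that we observe $\theta h+Y$ with $Y\sim\mu_{\mathfrak m}$. Then $A$ is the set of continuous linear unbiased estimators of $\theta$, and $\|g\|_2^2$ is the infimum of their variances. So $h$ lies outside $H_\mu$ exactly when $\theta$ can be estimated in this way with arbitrarily small variance.

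**Example 6 (Two Kinds of Degeneracy).** The case $g=0$ covers two different situations. If $V=\mathbb R^d$ and $h\notin\operatorname{Im}(\Sigma)$, then $A$ contains a functional of variance zero. If $V=\ell^2$, the covariance is $\operatorname{diag}(n^{-2})$ and $h=(1/n)_{n\ge1}$, then every member of $A$ has positive variance. However, $f_N(x)=\frac1N\sum_{n\le N}nx_n$ belongs to $A$ and has variance $1/N$. The proof does not need to tell these situations apart.

### 2.3 Factorizations and Linear Invariance

The proof of Theorem 4 uses the integral defining $\mathcal C$ only through (2). It therefore applies to any factorization of the covariance. That such factorizations describe $H_\mu$ is well known (see e.g. Karvonen and Sørensen, 2026, Section 3).

**Proposition 7.** *Let $\mu\in\mathcal M_V$, and let $E$ be a real Hilbert space. Let $J:V^*\to E$ and $S:E\to V$ be linear maps such that $J$ has dense range and*

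$$
\|Jf\|_E=\|f\|_2,\qquad f(Sk)=\langle Jf,k\rangle_E
\qquad\text{for all } f\in V^*,\ k\in E.
$$

*Then $H_\mu=S(E)$, and $\|Sk\|_{\mu\text{-cov}}=\|k\|_E$ for all $k\in E$.*

*Proof.* The map $S$ is injective because $J$ has dense range. Repeat the proof of Theorem 4 with $S$ in place of $\mathcal C$, applying Lemma 3 to $J(A)\subset E$. This gives the norm identity and shows that $S(E)$ is the set where the variance norm is finite. By Theorem 4, that set is $H_\mu$. ∎

Zozoulenko et al. prove invariance under invertible operators. Injectivity suffices, as is known for Gaussian measures (van der Vaart and van Zanten, 2008, Section 7).

**Corollary 8.** *Let $T:V\to W$ be an injective bounded operator between separable Banach spaces. Let $\mu\in\mathcal M_V$ and $\nu=\mu\circ T^{-1}$. Then $\|Tx\|_{\nu\text{-cov}}=\|x\|_{\mu\text{-cov}}$ for all $x\in V$.*

*Proof.* Apply Proposition 7 to $\nu$, with $E=\mathcal R_\mu$, $Jf=f\circ T$ and $S=T\mathcal C$. The two identities follow from a change of variables and from (2). The range of $J$ is dense, because any $k$ orthogonal to it satisfies $T\mathcal Ck=0$ and so vanishes. Hence $H_\nu=T(H_\mu)$, and the claim holds for $x\in H_\mu$. If $x\notin H_\mu$, then $Tx\notin H_\nu$ by injectivity, and both sides are infinite. ∎

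## 3 Variance Norms on Hilbert Spaces

From now on $V$ is a separable Hilbert space, identified with its dual. The covariance operator $\mathcal Kf=\int x\langle x,f\rangle\,d\mu_{\mathfrak m}(x)$ is self-adjoint and satisfies $\langle\mathcal Kf,f\rangle=\|f\|_2^2$. Its trace $\int\|x\|^2d\mu_{\mathfrak m}$ is finite. Hence $V$ has an orthonormal basis of eigenvectors $e_n$ of $\mathcal K$, with eigenvalues $\lambda_n\ge0$.

### 3.1 The Spectral Formula

The characterization in Zozoulenko et al. (2024, Section 3.1) is the case of Proposition 7 in which both factors are $\mathcal K^{1/2}$.

**Theorem 9.** *Let $\mu\in\mathcal M_V$. Then $H_\mu=\mathcal K^{1/2}(V)$, and*

$$
\|h\|_{\mu\text{-cov}}^2=
\begin{cases}
\displaystyle\sum_{\lambda_n>0}\frac{\langle h,e_n\rangle^2}{\lambda_n}&\text{if } h\perp\ker\mathcal K,\\[2mm]
\infty&\text{otherwise.}
\end{cases}
$$

*Proof.* Apply Proposition 7 with $E=(\ker\mathcal K)^\perp$, $J=\mathcal K^{1/2}$ and $S=\mathcal K^{1/2}|_E$. The range of $J$ is dense in $E$, as it contains every $e_n$ with $\lambda_n>0$. This gives $H_\mu=\mathcal K^{1/2}(E)=\mathcal K^{1/2}(V)$. The equation $\mathcal K^{1/2}k=h$ has a solution $k\in E$ exactly when $h\in E$ and the displayed series converges. The sum of the series is then $\|k\|^2$. ∎

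### 3.2 Consistency and Rate of the Regularized Estimator

For $\alpha>0$, the *regularized variance norm* is

$$
\|x\|_{\mu,\alpha}:=\|(\mathcal K+\alpha I)^{-1}\mathcal K^{1/2}x\|.
$$

It was introduced on $L^2[0,1]$ by Berrendero, Bueno-Larraz and Cuevas (2020). Let $X_1,X_2,\dots$ be independent with law $\mu$, and let $\mathcal K_N$ be the covariance operator of $\mu^N=\frac1N\sum_{i\le N}\delta_{X_i}$.

Zozoulenko et al. (2024, Section 3.4) prove consistency with rate $N^{-1/4}$ by comparing $\mathcal K_N^{1/2}$ and $\mathcal K^{1/2}$ in operator norm. Square roots can be avoided by comparing squared norms, as they do for a different purpose in their Section 4.3. It then suffices to control $\mathcal K_N$ at a single vector. We use the strong law of Mourier (1953): averages of i.i.d. Bochner integrable vectors in a separable Banach space converge almost surely to their mean.

**Theorem 10.** *Let $\mu\in\mathcal M_V$, $x\in V$ and $\alpha>0$. Then $\|x\|_{\mu^N,\alpha}\to\|x\|_{\mu,\alpha}$ almost surely. If $\mu$ has finite fourth moment, the difference is $O_P(N^{-1/2})$.*

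*Proof.* Put $u=(\mathcal K+\alpha I)^{-1}x$ and $u_N=(\mathcal K_N+\alpha I)^{-1}x$. Then $\|x\|_{\mu,\alpha}^2=\langle u,\mathcal Ku\rangle=\langle u,x-\alpha u\rangle$, and likewise for $\mu^N$. Subtracting gives

$$
\|x\|_{\mu^N,\alpha}^2-\|x\|_{\mu,\alpha}^2=\langle u_N-u,\ x-\alpha u-\alpha u_N\rangle .
$$

The first vector equals $(\mathcal K_N+\alpha I)^{-1}(\mathcal K-\mathcal K_N)u$. The second has norm at most $\|x\|$, because $\alpha(\mathcal K+\alpha I)^{-1}$ and $\alpha(\mathcal K_N+\alpha I)^{-1}$ both lie between $0$ and $I$. Thus

$$
\Big|\|x\|_{\mu^N,\alpha}^2-\|x\|_{\mu,\alpha}^2\Big|
\le\frac{\|x\|}{\alpha}\,\|\mathcal K_Nu-\mathcal Ku\|. \tag{5}
$$

With $Y_i=X_i-\mathfrak m$ and $\bar Y=\frac1N\sum_{i\le N}Y_i$, we have

$$
\mathcal K_Nu=\frac1N\sum_{i=1}^N\langle Y_i,u\rangle Y_i-\langle\bar Y,u\rangle\bar Y. \tag{6}
$$

By the strong law this tends to $\mathcal Ku$ almost surely, and (5) gives consistency.

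Now assume a finite fourth moment. Variances of independent vectors in a Hilbert space add, so (6) gives

$$
\mathrm E\|\mathcal K_Nu-\mathcal Ku\|
\le\|u\|\left(\sqrt{\frac{\mathrm E\|Y_1\|^4}{N}}+\frac{\mathrm E\|Y_1\|^2}{N}\right).
$$

If $\|x\|_{\mu,\alpha}>0$, the rate follows from (5), Markov's inequality, and the bound $|a-b|\le|a^2-b^2|/b$ for $a\ge0$, $b>0$. If $\|x\|_{\mu,\alpha}=0$, then $\mathrm E\langle Y_1,u\rangle^2=0$. In that case $\mathcal K_Nu=\mathcal Ku=0$ almost surely, and the difference vanishes by (5). ∎

**Remark 11.** The exponent $1/2$ cannot be improved in general. Take $V=\mathbb R$, $\mu=\mathcal N(0,1)$, $x=1$ and $\alpha\ne1$. Then $\|x\|_{\mu^N,\alpha}=s_N/(s_N^2+\alpha)$, where $s_N$ is the standard deviation of $\mu^N$. By the delta method, $\sqrt N$ times the error has a centered normal limit with variance $(\alpha-1)^2/\big(2(1+\alpha)^4\big)>0$.
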